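# Propensity score weighting with latent covariates: Exact balance without a parametric measurement model, using tests of varying length

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a confounder is a latent trait measured by categorical items, existing corrections for measurement error rely on parametric models, or on giving every subject a very long test. We show that neither is needed if test length may vary between subjects. Items are drawn at random from a large pool. The item response curves, covariate density, propensity score and outcome regressions are all unknown. We construct a baseline testing design with finite average test length, and outcome-free weights that balance the entire distribution of the latent and observed covariates exactly in expectation. Suppose there are $d$ covariates, the propensity score has smoothness $\alpha$, and the outcome regressions have smoothness $\beta$. The estimated average causal effect is exactly unbiased and root-$n$ normal when $\min(\alpha,\beta)>1$ and $\alpha+\beta>d/2+1$. A constant average test length can then bring the variance arbitrarily close to the efficiency bound for observed confounders. If either inequality is reversed, no design attains the root-$n$ rate with bounded average test length. For $\alpha+\beta>d/2-1$ we find the minimax error under a total budget of subjects and items, up to logarithmic factors. Fixed and preassigned test lengths are shown to be less powerful.

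## 1. Introduction

Propensity score (PS) methods remove confounding by balancing covariates between exposure groups (Rosenbaum & Rubin, 1983). In education and health, many confounders are traits seen only through responses to test or questionnaire items. Balancing a score computed from the items does not balance the trait, and the resulting bias does not shrink as the sample grows. In simulations by Perrett and Kanopka (2026) it remains appreciable with 100 items.

### The modeling approach

Nguyen and Stuart (2020) showed that the mean of the trait can be balanced by balancing its posterior mean given the items, the observed covariates and the exposure. They compute this *inclusive factor score* from parametric models for the trait, the items and the exposure. The weighting functions of McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016) balance the whole distribution of the trait. These are derived from specified measurement and exposure models, and they need not exist. Nonparametric proxy methods (Miao, Geng & Tchetgen Tchetgen, 2018) instead assume completeness, which a fixed set of categorical items cannot provide for a continuous trait.

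Nguyen and Stuart left three questions. Is there a graded family of weighting functions that leads from mean balance to exact balance? Can the assumed distribution of the trait be relaxed? How should variance be estimated?

### The long test approach

A second literature lets the number of items per subject grow. Williams (2019) obtains nonparametric identification in this limit. With a parametric response model and a flexible latent distribution, Cui and Xu (2026) bound the ambiguity left by a long test, and Beyhum, Dhaene, Pakel and Weidner (2026) correct the bias of average effects in the analogous panel setting. In this approach the bias vanishes because everyone's test becomes long.

### Measurement as part of the design

Both approaches take the test as given. Nguyen and Stuart, following Rubin (2007), assign the construction of a proxy to the design of the study, before outcomes are seen. We assign the length of the test to that stage as well. Most subjects answer few items, a few answer many, and the average stays bounded. Under nonparametric regularity conditions this answers all three questions, and we show how far the idea can go.

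Section 2 gives the setting and Section 3 the main results. Section 4 constructs the design, and Section 5 compares it with simpler designs. Section 6 relates the arguments to known results, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2. Setting, Notation and Assumptions

Subjects are independent and identically distributed. Each has a binary exposure $A$, potential outcomes $Y^{(0)},Y^{(1)}\in[0,1]$, and outcome $Y=Y^{(A)}$. The covariates are $V=(X,Z)\in[0,1]^d$. The vector $X$ is latent and has at least one coordinate. The vector $Z$ is observed and may be absent. Write
$$e(v)=\mathrm P(A=1\mid V=v),\qquad \mu_a(v)=\mathrm E[Y^{(a)}\mid V=v].$$
The estimand is the average causal effect (ACE), $\tau=\mathrm E[Y^{(1)}-Y^{(0)}]$. Fix an integer $M\ge4$.

**Unconfoundedness.** $A\perp Y^{(a)}\mid V$ for $a=0,1$.

**Item sampling.** Each latent coordinate $X_l$ has an unlimited pool of items. Given $(V,A,Y^{(0)},Y^{(1)})$, responses to items are independent. A response from pool $l$ lies in $[-M,M]$, has mean $X_l$, and has a distribution that depends only on $l$ and $V$.

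This is the domain sampling model of test theory (Lord & Novick, 1968), and the condition on the mean is a definition. Suppose locally independent items measure a trait $\xi$ and are drawn at random for each subject. Let $X$ be the subject's expected response to a random item. If $X$ is strictly increasing in $\xi$ at each $Z$, then adjusting for $(X,Z)$ is the same as adjusting for $(\xi,Z)$. The items may be binary or ordinal. Their individual response curves may have any shape and may depend on $Z$.

**Regularity.** The density of $V$ lies in $[1/M,M]$, and $1/M\le e\le1-1/M$. The function $e$ is Hölder of order $\alpha$, and $\mu_0,\mu_1$ are Hölder of order $\beta$, all with norm at most $M$.

Hölder of order $\alpha>0$ means that derivatives up to order $\lceil\alpha\rceil-1$ are bounded, and the highest ones are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$. Order zero means bounded and measurable. Let $\mathcal P(\alpha,\beta)$ be the set of laws satisfying the three assumptions, and put $s=\alpha+\beta$.

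A *design* repeatedly either enrolls a subject, observing $(Z,A,Y)$, or gives a new item to an enrolled subject. Each action costs one unit. The choices may depend on all earlier data and on random numbers. The minimax error at budget $B$ is
$$\mathrm{Risk}(B)=\inf\ \sup_{\mathcal P(\alpha,\beta)}\mathrm E|\hat\tau-\tau| .$$
The infimum is over all estimators and all designs whose expected cost is at most $B$ under every law in the class.

Our lower bound covers all such designs. Our construction is of a simpler kind, which we call a *baseline design*. The number of subjects and all random numbers are drawn in advance. A subject's test length depends only on these, on that subject's $Z$, and on that subject's earlier responses. Testing can therefore be finished before exposure occurs.

Constants $c,C>0$ depend only on $M$, $d$ and the smoothness orders, and may change from line to line.

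## 3. Exact Balance and the Best Attainable Accuracy

The central condition is
$$\min(\alpha,\beta)>1\qquad\text{and}\qquad \alpha+\beta>d/2+1. \tag{1}$$
With one or two covariates, the first inequality implies the second. With twice differentiable functions, (1) holds for up to five covariates.

**Theorem 1.** *Let $\alpha,\beta$ satisfy (1). There is a baseline design, with weights $Q_i$ computed without the outcomes, that has the following properties. Write $\hat\tau=\sum_i(2A_i-1)Q_iY_i$.*

1. *Under every law in $\mathcal P(0,0)$, the expected cost is at most $C$.*
2. *Under every law in $\mathcal P(\alpha',0)$ with $0<\alpha'\le\alpha$, we have $\mathrm E\hat\tau=\tau$. Moreover, for every bounded measurable $g$,*
$$\mathrm E\sum_{i:A_i=1}Q_i\,g(X_i,Z_i)=\mathrm E\sum_{i:A_i=0}Q_i\,g(X_i,Z_i)=\mathrm E\,g(X,Z).$$
3. *Under every law in $\mathcal P(\alpha,\beta)$, $\mathrm{var}(\hat\tau)\le C$.*

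Part 2 is exact balance of the joint distribution of the latent and observed covariates. It holds for every bounded outcome and asks only for Hölder continuity of the unknown PS. Condition (1) is what keeps cost and variance finite together. A study consists of independent runs of this design, so inference is elementary.

**Corollary 1.** *Assume (1) and a law in $\mathcal P(\alpha,\beta)$, and average $\hat\tau$ over $n$ independent runs. The average is unbiased and root-$n$ asymptotically normal. The sample variance of the runs, divided by $n$, is unbiased for its variance. The number of items per subject converges almost surely to a finite constant.*

The loss of precision can also be made small. If $V$ were observed, the efficiency bound (Hahn, 1998) would be
$$\sigma^2=\mathrm{var}\Big\{\mu_1(V)-\mu_0(V)+\frac{A[Y-\mu_1(V)]}{e(V)}-\frac{(1-A)[Y-\mu_0(V)]}{1-e(V)}\Big\}.$$

**Corollary 2.** *Assume (1). For every $\epsilon>0$ there is a constant $K$ with the following property. For all large $n$, there is a baseline design using at most $n$ subjects and $Kn$ items in expectation, with an exactly unbiased estimator $\hat\tau_n$ based on outcome-free weights, such that*
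$$\limsup_{n\to\infty}\ n\,\mathrm{var}(\hat\tau_n)\le\sigma^2+\epsilon\qquad\text{under every law in }\mathcal P(\alpha,\beta).$$

Condition (1) is not an artifact of our construction. Define
$$\Lambda=\max\{\,s+1+d/2,\ \ 2+2\max(\alpha,\beta)\,\},\qquad r=\min\{1/2,\ s/\Lambda\},$$
so that (1) is equivalent to $2s>\Lambda$.

**Theorem 2.** *Let $\alpha,\beta>0$, and let $B$ be sufficiently large.*

1. *If (1) holds, then $cB^{-1/2}\le\mathrm{Risk}(B)\le CB^{-1/2}$.*
2. *If $s>d/2-1$, then $c\,(B\log B)^{-r}\le\mathrm{Risk}(B)\le CB^{-r}(\log B)^5$.*
3. *If $\min(\alpha,\beta)<1$ or $s<d/2+1$, then $\mathrm{Risk}(B)\ge B^{-1/2+c}$.*

*The lower bounds hold even when the items are known to be binary and $V$ is known to be uniform.*

When $V$ is observed, root-$n$ estimation becomes possible at $s=d/2$, and the minimax lower bound below that point has exponent $s/(s+d/2)$ (Robins et al., 2009, 2017). Having latent covariates therefore carries two costs. The dimension rises from $d$ to $d+2$, however many of the covariates are latent. Also, a very smooth outcome regression can no longer make up for a PS with less than one derivative, or vice versa.

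## 4. Construction of the Design and the Weights

We estimate $\theta=\mathrm E\,Y^{(1)}$, writing $\mu=\mu_1$ and $\rho=1/e$. The mean of $Y^{(0)}$ is estimated from new subjects with $1-A$ in place of $A$. If $d=1$, append an independent uniform coordinate to $Z$. This leaves $\Lambda$ unchanged, so we may assume $d\ge2$. Fix an integer $q\ge\max(\alpha,\beta)$, and measure distances in the maximum norm.

The design has levels $k=1,2,\dots$. At level $k$, put
$$h=2^{-k},\qquad m=h^{-(s+1-d/2)} .$$
Throughout this section $s>d/2-1$, so $m>1$.

### Subclasses and unbiased moments

A *$(k,j)$-reading* of a subject consists of $Z$ and the averages of $4M^2k^44^j$ new items from each pool. It is unbiased for $V$. Call it *accurate* if it is within $2^{-j}$ of $V$. By Hoeffding's inequality, it is inaccurate with conditional probability at most $2d\,e^{-2k^4}$.

Divide the unit cube into cells of side $h$. A subject's *level-$k$ subclass* is the cell containing a $(k,k)$-reading, after the reading has been clipped to the cube. For a cell $I$ with center $v_I$, let $1_I$ indicate membership in that subclass. Let $b_I(v)$ be the vector of monomials of degree at most $q$ in $(v-v_I)/h$.

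Take $2q$ further $(k,k)$-readings. For a polynomial $p$ of degree at most $2q$, let $\mathcal Up$ be its polar form evaluated at these readings. That is, in each monomial evaluate each factor at a different reading, and average over all ways of doing so. This is the unique symmetric function of $2q$ arguments that is affine in each and equals $p$ when they coincide. It is therefore linear in $p$ and unaffected by affine changes of coordinates. By conditional independence,
$$\mathrm E[\mathcal Up\mid V,A,Y,\text{all other readings}]=p(V). \tag{2}$$

### Balancing moments within subclasses

A *batch* is a Poisson number of new subjects, with mean $mh^{-d}$. In each cell start from $c_I=0$. For each of $k^2$ independent batches, update
$$c_I\ \leftarrow\ c_I+\frac{\gamma}{m}\sum_{i\text{ in subclass }I}\big\{R_i\,\mathcal U_ib_I-A_i\,\mathcal U_i(b_Ib_I^{\top})\,c_I\big\}. \tag{3}$$
Here $\gamma>0$ is a small constant depending only on $M,d,q$. With $R_i=1$, call the resulting polynomial $\hat\rho_I=c_I^\top b_I$. With $R_i=A_iY_i$, and separate batches, call it $\hat\mu_I$. At level zero both fits are zero.

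The first recursion approaches the polynomial $\rho_I$ that solves
$$\mathrm E[1_I\,A\,\rho_I(V)\,b_I(V)]=\mathrm E[1_I\,b_I(V)].$$
Thus the weight $\mathcal U\rho_I$ balances the first $q$ moments of the true covariates within each subclass. As $k$ grows, these weights form a graded family of the kind Nguyen and Stuart asked about.

### The gain from one more level

For polynomials $\rho',\mu'$, define the polynomial
$$\phi(\rho',\mu')=\mu'+A\rho'\,(Y-\mu').$$
Let $\theta_k$ be the expectation of $\mathcal U\phi(\hat\rho_I,\hat\mu_I)$ for a new subject, where $I$ is that subject's level-$k$ subclass. In particular $\theta_0=0$.

To estimate $\theta_k-\theta_{k-1}$, compute the two fits at level $k$ and the two at level $k-1$, all from separate subjects. Draw one more level-$k$ batch for evaluation. From separate readings, record each of its subjects' level-$k$ subclass $I_i$ and level-$(k-1)$ subclass $J_i$.

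Independently choose a *block* $\Omega$, uniformly among the dyadic cubes of side $2^{-j_0}$, where $j_0=\lceil2k/d\rceil\le k$. It contains $L=2^{d(k-j_0)}\asymp h^{2-d}$ cells. Put
$$D=\frac1{Lm}\sum_{i:\,I_i\subset\Omega}\mathcal U_i\big\{\phi_i(\hat\rho_{I_i},\hat\mu_{I_i})-\phi_i(\hat\rho_{J_i},\hat\mu_{J_i})\big\}, \tag{4}$$
where the sum is over the evaluation batch.

### Ending most tests early

Only subjects near $\Omega$ matter in (4). So every subject in every batch is first screened with $(k,j)$-readings for $j=1,\dots,j_0$. The test ends as soon as the $j$th reading is farther than $9\cdot2^{-j}$ from $\Omega$. Let $D^\circ$ be the result of (3) and (4) when dismissed subjects are omitted.

Screening occasionally dismisses a relevant subject. To remove this bias, toss one coin in advance, with probability $h^2$ of heads. On heads, dismissed subjects also complete their tests, so that $D$ is available. The output of level $k$ is
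$$D_k=D^\circ+h^{-2}\,1\{\text{heads}\}\,(D-D^\circ).$$

**Lemma.** *Under any law in $\mathcal P(\alpha',\beta')$ with $0\le\alpha',\beta'\le q$:*

1. $\mathrm ED_k=\theta_k-\theta_{k-1}$, *and* $|\theta_k-\theta|\le Ch^{\alpha'+\beta'}$.
2. $\mathrm ED_k^2\le C\big\{h^{2(\alpha'+\beta')}+h^{d-2}(h^{2\alpha'}+1/m)(h^{2\beta'}+1/m)\big\}$.
3. *The expected cost of obtaining $D_k$ is at most $Ck^7mh^{-d}$.*

For Theorem 1, we draw one level $k$ with a suitable probability $\pi_k$ and return $D_k/\pi_k$. The fit $\hat\mu_I$ is linear in the values $A_iY_i$, and $\phi$ is linear in $(\mu',AY)$. Hence the output has the form $\sum_{i:A_i=1}Q_iY_i$, with coefficients that do not involve the outcomes. These coefficients are the weights. Like the inclusive factor score, they use exposure status, although the testing does not.

## 5. Comparison with Designs That Set Test Length in Advance

The construction lets test length differ between subjects, and also lets it depend on their responses. Both features matter.

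**Theorem 3.** *Consider the worst-case mean absolute error over $\mathcal P(\alpha,\beta)$, with $\alpha,\beta>0$.*

1. *Let $\alpha=\beta$. If the number of subjects and all test lengths are chosen before any data are seen, every estimator has error at least $cB^{-s/(s+2+d/2)}$ at budget $B\ge1$.*
2. *If $n$ subjects each answer $K\ge1$ items from each pool, then for every $\epsilon>0$, every estimator has error at least $c_\epsilon\,(n^{-1/2}+K^{-s/2}n^{-\epsilon})$.*

A common test must therefore have at least $n^{1/s-o(1)}$ items for root-$n$ accuracy. Under (1), Corollary 2 needs only a constant average. Table 1 compares the three kinds of design. For example, with a single covariate and $1<\alpha=\beta<5/4$, the rate $B^{-1/2}$ is attainable, but not with test lengths assigned in advance.

**Table 1.** Exponent of $1/B$ in the minimax error, for $\alpha=\beta$ and $s=2\alpha>d/2-1$.

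| Test length | Exponent |
|---|---|
| The same for everyone | at most $s/(2s+2)$ |
| Varying, assigned in advance | at most $\min\{1/2,\ s/(s+2+d/2)\}$ |
| Depending on responses | exactly $\min\{1/2,\ s/(s+2),\ s/(s+1+d/2)\}$ |

An informal count explains the shifts in dimension. Confounding at scale $h$ is detected from pairs of subjects who are within $h$ of each other and are both measured to that precision. Such a measurement costs $h^{-2}$ items, so the budget covers $Bh^2$ subjects. Chosen blindly, they form $B^2h^{d+4}$ close pairs. Screening can give each of them up to $Bh^d$ well-measured neighbors, which yields $B^2h^{d+2}$ pairs.

## 6. Connection to Known Results

Measuring a subsample more carefully is the idea behind validation studies (e.g., Yang & Ding, 2020) and planned missing data designs (Graham et al., 2006). The former observe the true confounder in the subsample. The latter are typically analyzed with a latent variable model. Here the confounder is never observed, each gain in precision has a price, and no parametric model is used.

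Several tools are borrowed. Summing differences across levels is multilevel Monte Carlo (Giles, 2008). Drawing the level at random to remove all bias is due to McLeish (2011) and Rhee and Glynn (2015). Giles and Haji-Ali (2019) use adaptive inner sample sizes in nested simulation. The function $\phi$ is the augmented weighting score (Robins, Rotnitzky & Zhao, 1994), and fitting its two components on separate samples follows Newey and Robins (2018). Our lower bounds use bumps with random signs, as in Robins et al. (2009).

The closest budget problems concern the distribution of the latent variable alone. Wang et al. (2022) estimate its mean, median and related functionals, and show that adaptive sampling can help. Their adaptive lower bounds use the largest displacement needed to transport one latent distribution to another. A recent preprint (*Adaptive sampling and minimax inference*, 2027) treats latent success probabilities under a total trial budget.

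The ACE differs because it depends on a product of two unknown functions of the latent variable. We use the transport idea of Wang et al., but apply it to the joint law of the whole sample. Each subject moves by an amount determined by its neighbors. This step, and the random block that matches it in the upper bound, produce the dimension $d+2$.

## 7. Discussion

A parametric model is not the only way to obtain exact balance on a latent confounder. If the investigator controls test length and (1) holds, a bounded average number of items gives exact balance, root-$n$ inference, and nearly the precision available with observed confounders.

The results have limits. They concern the planning of studies, and do not repair an existing data set with a short fixed scale. They assume a large item pool, no fatigue or learning during the test, and a covariate density bounded above and below on a known rectangle. Some subjects must take long tests: stopping at level $k$ caps test length at $O(k^44^k)$ but leaves a bias of $O(2^{-ks})$. The weights can be negative. The constants were chosen to simplify the proofs, and we have not studied performance at practical sample sizes.

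Three mathematical questions remain open. These are the exact logarithmic factors, including on the boundary of (1); the minimax exponent when $s\le d/2-1$; and whether Theorem 1 can hold with nonnegative weights.

## Appendix

### Proof of Lemma

Generate all readings for all subjects, whether or not the design collects them. Call a level-$(k-1)$ cell $J$ *near* a level-$k$ cell $I$ if $|v_I-v_J|\le5h$. Let $D^*$ be the sum (4) restricted to subjects with $J_i$ near $I_i$.

**(1) Inaccurate readings are negligible.** Suppose all readings are accurate. A subject in subclass $I$ then has $|V-v_I|\le3h/2$, and one in subclass $J$ has $|V-v_J|\le3h$. So $J_i$ is always near $I_i$. Every subject who influences (4) has $V$ within $8h$ of $\Omega$, and hence passes the screening. Thus $D=D^\circ=D^*$.

The expected number of readings is at most $e^{Ck}$. So the probability that some reading is inaccurate is at most $Ce^{-k^4}$.

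Readings are bounded, so an update (3) from a batch of size $N$ multiplies $1+|c_I|$ by at most $e^{Ck}(1+N)$. There are $O(k^2)$ independent batch sizes, each with $\mathrm E(1+N)^4\le e^{Ck}$. Hence $D,D^\circ,D^*$ have fourth moments at most $e^{Ck^3}$. By the Cauchy–Schwarz inequality,
$$\mathrm E(D_k-D^*)^2\le Ce^{-k^4/4}. \tag{5}$$
These moment bounds also give the inequalities in parts 1 and 2 for bounded $k$. In proving those inequalities we may therefore take $k$ large.

**(2) Local norms.** Define
$$\|g\|_I=\sup_{v\in[0,1]^d}\frac{|g(v)|}{(1+|v-v_I|/h)^q},\qquad \langle g,g'\rangle_I=h^{-d}\,\mathrm E[1_I\,e(V)g(V)g'(V)].$$
On polynomials of degree at most $q$, $\|\cdot\|_I$ is uniformly equivalent to the norm of the coefficients in the basis $b_I$. The norms of near cells are uniformly equivalent to each other.

Let $\Xi_I=(1+\max|\tilde V-v_I|/h)^{2q}$, where $\tilde V$ ranges over $V$ and the readings used in $\mathcal U$. For polynomials $p,p'$ of degree at most $q$,
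$$|\mathcal U(pp')|\le C\,\Xi_I\|p\|_I\|p'\|_I,\qquad \mathrm E[1_I\Xi_I^2]\le Ch^d. \tag{6}$$
The first bound follows by expanding in $(v-v_I)/h$. For the second, accurate readings and $1_I=1$ imply $\Xi_I\le C$ and $|V-v_I|\le3h/2$. Inaccurate readings contribute at most $Ch^{-4q}e^{-2k^4}$.

It follows that $|\langle g,g'\rangle_I|\le C\|g\|_I\|g'\|_I$ for all bounded $g,g'$. For large $k$, a subject with $|V-v_I|<h/4$ falls in subclass $I$ with probability at least $1/2$. The density and $e$ are bounded below, so the eigenvalues of $G_I=\langle b_I,b_I^\top\rangle_I$ lie in $[c,C]$.

Let $\rho_I,\mu_I$ be the projections of $\rho,\mu$ onto the span of $b_I$ under $\langle\cdot,\cdot\rangle_I$. The function $\rho=1/e$ is Hölder of order $\alpha'$. Its Taylor polynomial $p$ at $v_I$ satisfies $\|\rho-p\|_I\le Ch^{\alpha'}$; take $p=0$ if $\alpha'=0$. Since $\rho_I-p=b_I^\top G_I^{-1}\langle b_I,\rho-p\rangle_I$, and likewise for $\mu$,
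$$\|\rho_I-\rho\|_I\le Ch^{\alpha'},\qquad\|\mu_I-\mu\|_I\le Ch^{\beta'}. \tag{7}$$

**(3) The fits.** Let $c^*$ be the coefficient vector of $\rho_I$ or $\mu_I$, as appropriate. It is bounded. We have $1=e\rho$ and $\mathrm E[AY\mid V]=e\mu$. Hence, by (2), the increment in (3) has conditional mean $-\gamma G_I(c_I-c^*)$. By (6) and the variance formula for a Poisson sum, its conditional variance is at most $C\gamma^2(1+|c_I-c^*|^2)/m$.

For small $\gamma$, the mean square $\delta_t=\mathrm E|c_I-c^*|^2$ after $t$ batches therefore satisfies
$$\delta_{t+1}\le(1-c\gamma)\delta_t+C\gamma^2/m .$$
The mean of $c_I-c^*$ contracts geometrically. After $k^2$ batches,
$$\|\mathrm E\hat\rho_I-\rho_I\|_I\le Ce^{-ck^2},\qquad \mathrm E\|\hat\rho_I-\rho_I\|_I^2\le C/m, \tag{8}$$
and the same bounds hold for $\hat\mu_I$.

**(4) Means.** Each cell lies in $\Omega$ with probability $Lh^d$, and the evaluation batch has mean size $mh^{-d}$. By (2), the mean of $\mathcal U\phi$ does not depend on the lengths of the readings used in $\mathcal U$. Hence $\mathrm ED_k=\mathrm ED=\theta_k-\theta_{k-1}$.

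For fixed $\rho',\mu'$,
$$\mathrm E[\phi(\rho',\mu')(V)\mid V]=\{\mu-e(\rho-\rho')(\mu-\mu')\}(V). \tag{9}$$
The two fits are independent, so
$$\theta-\theta_k=\sum_Ih^d\,\langle\rho-\mathrm E\hat\rho_I,\ \mu-\mathrm E\hat\mu_I\rangle_I .$$
With (7) and (8), this proves part 1.

**(5) Second moment.** Write $D^*=L^{-1}\sum_{I\subset\Omega}\Delta_I$, where $\Delta_I$ is $1/m$ times the sum over evaluation subjects with $I_i=I$ and $J_i$ near $I$. The polynomial in (4) equals
$$(\hat\mu_I-\hat\mu_J)(1-A\hat\rho_J)+A(\hat\rho_I-\hat\rho_J)(Y-\hat\mu_I). \tag{10}$$
Given $V$, the subclasses and the fits, $\mathcal U$ applied to (10) has mean
$$e\,\big\{(\hat\mu_I-\hat\mu_J)(\rho-\hat\rho_J)+(\hat\rho_I-\hat\rho_J)(\mu-\hat\mu_I)\big\}, \tag{11}$$
evaluated at $V$.

Put $\varepsilon_\rho=\|\hat\rho_I-\rho\|_I+\sum_{J\text{ near }I}\|\hat\rho_J-\rho\|_I$, and define $\varepsilon_\mu$ likewise. These two variables are independent. By (7) and (8),
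$$\mathrm E\varepsilon_\rho^2\le C(h^{2\alpha'}+1/m),\qquad \mathrm E\varepsilon_\mu^2\le C(h^{2\beta'}+1/m).$$
From (6), (10) and (11),
$$|\mathrm E[\Delta_I\mid\text{fits}]|\le C\varepsilon_\rho\varepsilon_\mu,\qquad \mathrm{var}(\Delta_I\mid\text{fits})\le\frac Cm\big(\varepsilon_\rho^2+\varepsilon_\mu^2+\varepsilon_\rho^2\varepsilon_\mu^2\big).$$
Thus $\mathrm E\Delta_I^2\le C(h^{2\alpha'}+1/m)(h^{2\beta'}+1/m)$. In computing $\mathrm E\Delta_I$, independence lets us replace each fit in (11) by its mean. This gives $|\mathrm E\Delta_I|\le Ch^{\alpha'+\beta'}$.

In a Poisson batch, the groups of subjects in different subclasses are independent. So $\Delta_I$ and $\Delta_{I'}$ are independent unless some $J$ is near both. For each $I$ this happens for boundedly many $I'$. Conditioning on $\Omega$,
$$\mathrm E(D^*)^2\le Ch^{2(\alpha'+\beta')}+CL^{-1}\max_I\mathrm E\Delta_I^2 .$$
Together with (5) and $L\asymp h^{2-d}$, this proves part 2.

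**(6) Cost.** A subject who passes stage $j$ either has an inaccurate reading or has $V$ within $10\cdot2^{-j}$ of $\Omega$. This has probability at most $C2^{-jd}$. Since $d\ge2$, each screening stage costs at most $Ck^4$ per subject in expectation.

The remaining readings cost at most $Ck^4h^{-2}$. They are taken with probability at most $C2^{-j_0d}+h^2\le Ch^2$. The expected cost per subject is therefore at most $Ck^5$. The expected number of subjects is at most $Ck^2mh^{-d}$, which proves part 3. ∎

### Proof of Theorem 1

Define
$$S_k=h^{2s}+h^{2\min(\alpha,\beta)+s+d/2-1},\qquad C_k=k^7h^{-(s+1+d/2)}.$$
Substitute the value of $m$ in the Lemma. Level $k$ has expected cost at most $C\,C_k$ under every law in $\mathcal P(0,0)$. It has $\mathrm ED_k^2\le C\,S_k$ under every law in $\mathcal P(\alpha,\beta)$. Moreover,
$$S_kC_k=k^7\big(h^{s-1-d/2}+h^{2\min(\alpha,\beta)-2}\big)\le2k^7h^{2s-\Lambda}. \tag{12}$$

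Under (1), $\sum_k\sqrt{S_kC_k}<\infty$. Take $\pi_k\propto\sqrt{S_k/C_k}$. Then both $\sum_k\pi_kC_k$ and $\sum_kS_k/\pi_k$ are finite, which proves parts 1 and 3.

For part 2, apply the Lemma with $\beta'=0$. It gives $\mathrm ED_k^2\le C(h^{2\alpha'}+1/m)$, so $\sum_k\mathrm E|D_k|<\infty$. The output is therefore integrable, with mean $\sum_k(\theta_k-\theta_{k-1})=\theta$. The same holds for the unexposed arm. Subjects enrolled for one arm who have the other exposure receive weight zero.

The weights do not depend on the outcomes. We may therefore apply this identity with $Y^{(0)}=Y^{(1)}=g(V)$, for any measurable $g$ with values in $[0,1]$. Linearity extends it to all bounded $g$. ∎

### Proof of Corollary 1

The runs are independent and identically distributed, with mean $\tau$ and finite variance. Their expected numbers of items and subjects are finite, and the latter is positive. Apply the central limit theorem and the law of large numbers. ∎

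### Proof of Corollary 2

Fix $\delta\in(0,1/4)$ and a large level $k$. Use three separate groups of subjects.

1. With at most $\delta n$ subjects in expectation, repeat each level-$k$ fit for each arm $N\asymp\delta n/(k^2mh^{-d})$ times, without screening. Average the repetitions to obtain $\tilde\rho_I,\tilde\mu_I$.
2. Over $\lfloor(1-2\delta)n\rfloor$ subjects, average $\mathcal U\phi(\tilde\rho_I,\tilde\mu_I)$ minus its counterpart for the unexposed arm.
3. Spend an expected cost of at most $\delta n$ on as many runs of Theorem 1 as possible, with $\pi$ restricted to levels above $k$ and renormalized. Average their outputs.

The sum of the last two averages is unbiased, with outcome-free weights. The expected number of items is at most $Ck^44^kn$. We bound three sources of variance.

First, by (9) and orthogonality, the exposed-arm term in group 2 has conditional mean, given the fits, equal to a constant minus
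$$\sum_Ih^d\langle\tilde\rho_I-\rho_I,\ \tilde\mu_I-\mu_I\rangle_I .$$
By (8), each factor is the sum of a nonrandom term of norm at most $Ce^{-ck^2}$ and a centered term with mean square at most $C/N$. The factors are independent. So this conditional mean has variance at most $C(e^{-ck^2}/N+N^{-2})$, and likewise for the other arm.

Second, under (1) the functions $\rho,\mu$ are Lipschitz and $m\ge h^{-2}$. So both $\rho$ and $\tilde\rho_I$ are within $Ch$ of the constant $\rho(v_I)$, in root mean square of $\|\cdot\|_I$. The same holds for $\mu$. By (6), each summand in group 2 is within $Ch$ in root mean square of the variable whose variance is $\sigma^2$.

Third, by the choice of $\pi$, the variance of the average in group 3 is at most $C(\sum_{j>k}\sqrt{S_jC_j})^2/(\delta n)$ for large $n$.

Combining these bounds,
$$\limsup_n n\,\mathrm{var}(\hat\tau_n)\le\frac{(\sigma+Ch)^2}{1-2\delta}+\frac C\delta\Big\{e^{-ck^2}k^2mh^{-d}+\Big(\sum_{j>k}\sqrt{S_jC_j}\Big)^2\Big\}.$$
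The term in braces tends to zero as $k\to\infty$, and $\sigma$ is bounded over the class. Choose $\delta$ small, and then $k$ large. ∎

### Proof of Theorem 2

**(1) Upper bounds.** Under (1), average $\lfloor cB\rfloor$ runs of Theorem 1.

Now let $2s\le\Lambda$ and $s>d/2-1$. Choose $h_*=2^{-k_*}$ with $h_*^{-\Lambda}\asymp cB/(\log B)^8$. For each arm and each $k\le k_*$, average $\lfloor c'B/(k_*C_k)\rfloor$ independent copies of $D_k$, and sum over $k$. For small $c'$ this respects the budget. Since $C_k\le k^72^{k\Lambda}$, taking $c$ small ensures at least one copy at every level.

The bias is at most $Ch_*^s$. By (12), the variance is at most
$$Ck_*^9h_*^{2s-\Lambda}/B\le Ch_*^{2s}\log B .$$
Since $r=s/\Lambda\le1/2$, the error is at most $CB^{-r}(\log B)^5$.

**(2) Reduction for the lower bounds.** From here on, $d\ge1$ is the original dimension. Stop the design when its cost reaches $n=\lceil10B\rceil$. By Markov's inequality, this changes its output with probability at most $1/10$.

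Suppose two mixtures of laws in the class have constant ACEs that differ by $2\delta$. Suppose also that the data of the stopped design have laws within total variation distance $1/2$ under the two mixtures. Then under one of them, the original estimator errs by at least $\delta$ with probability at least $1/4-1/10$. It is enough to construct such mixtures.

Take $V$ uniform, the items binary, $Y^{(0)}=0$, and $Y^{(1)}$ binary with mean $\mu(V)$. Generate $n$ subjects in advance. Reveal the design's random numbers and all subject variables, except the first latent coordinates $x_1,\dots,x_n$ and the items that measure them. This can only increase total variation.

The choices $e=1/2$ and $\mu=1/2\pm c/\sqrt n$ give the lower bound $cB^{-1/2}$.

**(3) The mixtures.** Let $g_0\ne0$ be smooth and supported inside the unit cube, with $|g_0|\le1$. Require $g_0$ and $g_0^3$ to integrate to zero along every line in the first coordinate direction. A bump minus a disjoint translate in that direction will do.

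For dyadic $h\le1/4$, tile $[1/4,3/4]\times[0,1]^{d-1}$ with cells of side $h$. Let $g$ equal a rescaled copy of $g_0$ on each cell, and zero elsewhere. Give the cells independent fair signs, and write $\omega(v)$ for the sign at $v$. Put
$$e=\tfrac12(1+u_1\omega g),\qquad\mu=\tfrac12\{1+u_2(\omega g-u_1g^2)\}.$$
For small $c_0$, these laws belong to $\mathcal P(\alpha,\beta)$ whenever $|u_1|\le c_0h^\alpha$ and $|u_2|\le c_0h^\beta$. For all signs,
$$\tau=\tfrac12-\tfrac14u_1u_2\int g_0^2. \tag{13}$$

Let $\mathrm E_0$ refer to $u_1=u_2=0$. Relative to that law, $(V,A,Y)$ has density $1+\omega(V)z$, where
$$z=u_1(2A-1)g(V)+u_2A(2Y-1)\{g(V)-u_1^2g(V)^3\}.$$
This follows from $(1+u_1\omega g)(\omega g-u_1g^2)=\omega(g-u_1^2g^3)$. Note that $\mathrm E_0[z\mid V]=0$.

Start from $u_1=c_0h^\alpha$ and $u_2=c_0h^\beta$, and multiply the smaller of the two by $t\in[-1,1]$, choosing $u_2$ in a tie. By (13), the ACEs at $t=\pm1$ differ by a constant multiple of $h^s$. Put $w=h^{\min(\alpha,\beta)}$ and $w'=h^{\max(\alpha,\beta)}$. Then $|z|\le w/2$ and $|\partial_tz|\le Cw'$. The mixture density of the $n$ subjects is
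$$p_t=\mathrm E_\omega\prod_{i=1}^n\{1+\omega(V_i)z_i\}.$$

**(4) Changing $t$ moves the latent values only slightly.** Let $F_i$ be the integral of $\partial_tz_i$ in the first coordinate, from $0$ to $x_i$. By the choice of $g_0$, it vanishes near cell boundaries and outside the cells. Also $|F_i|\le Chw'$. Define $U_i$ by
$$p_tU_i=F_i\ \mathrm E_\omega\Big[\omega(V_i)\prod_{j\ne i}\{1+\omega(V_j)z_j\}\Big].$$
The expectation is constant as $x_i$ varies within a cell. Hence
$$\partial_tp_t=\sum_i\partial_{x_i}(p_tU_i). \tag{14}$$
Since the signs are independent and $1+\omega(V_i)z_i\ge1/2$,
$$|U_i|\le Chw'\,\Big|\tanh\Big(\sum_{j\ne i:\ V_j\text{ in the cell of }V_i}\operatorname{artanh}z_j\Big)\Big|. \tag{15}$$
In particular, $|U_i|\le Chw'$.

A better bound is available when $N=nh^d\ge1$. For a cell $I$, put $H_I=\sum_j1\{V_j\in I\}\operatorname{artanh}z_j$. Given the signs, its terms are independent and bounded by $Cw$. Their variances are at most $Cw^2h^d$. Because $\mathrm E_0[z\mid V]=0$, their means are also at most $Cw^2h^d$ in absolute value.

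There are at most $n$ cells, so Bernstein's inequality and a union bound give
$$\mathrm E_t\max_IH_I^2\le C\,(w^4N^2+w^2N\log^2n).$$
Omitting subject $i$ changes $H_I$ by at most $Cw$. In (15), use $|\tanh y|\le|y|$ if $w^2N\le1$, and $|\tanh y|\le1$ otherwise. We obtain
$$\mathrm E_t\max_iU_i^2\le C(hww')^2N\log^2n=Cn\,h^{2s+d+2}\log^2n. \tag{16}$$

**(5) No design detects these movements.** Suppose subject $i$ answers $T_i$ items from the first pool and endorses $T_i^+$ of them. Given all subject variables and the design's random numbers, a record that the design can produce has probability
$$\ell=\prod_ix_i^{T_i^+}(1-x_i)^{T_i-T_i^+}.$$
The density $P_t$ of the revealed data and the record is $\int p_t\ell\,dx_1\cdots dx_n$. By (14) and integration by parts,
$$\|\partial_tP_t\|_1\le\mathrm E_t\Big|\sum_iU_i\,\frac{T_i^+-T_ix_i}{x_i(1-x_i)}\Big| .$$

Given all subject variables, the $U_i$ are constants. The sum is then the final value of a martingale with one increment per item, and at most $n$ increments. Since $U_i=0$ unless $x_i\in[1/4,3/4]$, each increment has conditional variance at most $6\max_iU_i^2$. Integrating over $t$ gives
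$$\mathrm{TV}(P_{-1},P_1)^2\le6n\sup_t\mathrm E_t\max_iU_i^2 . \tag{17}$$

By (15), the right side is at most $Cnh^{2+2\max(\alpha,\beta)}$. Taking $h$ to be a small multiple of $n^{-1/(2+2\max(\alpha,\beta))}$ gives
$$\mathrm{Risk}(B)\ge cB^{-s/(2+2\max(\alpha,\beta))}.$$
If $s>d/2-1$, instead take $h$ to be a small multiple of $(n\log n)^{-1/(s+1+d/2)}$. Then $nh^d\ge1$ for large $n$, and (16) and (17) give
$$\mathrm{Risk}(B)\ge c\,(B\log B)^{-s/(s+1+d/2)} .$$

This proves parts 1 and 2, and part 3 when $s>d/2-1$. If $s\le d/2-1$, use the construction with orders $\alpha'\ge\alpha$ and $\beta'\ge\beta$ that sum to $d/2$. Its laws still belong to $\mathcal P(\alpha,\beta)$, and the resulting exponent is below $1/2$. ∎

### Proof of Theorem 3

Use the reduction and the laws from the preceding proof. Compare $u_1=u_2=0$ with $u_1=c_0h^\alpha$, $u_2=c_0h^\beta$. By (13), the ACEs differ by a constant multiple of $h^s$.

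**(1)** Condition on the test lengths, which are independent of the data and satisfy $\sum_iT_i\le n$. Let $\bar z_i$ be the vector, indexed by cells, with entries
$$\mathrm E_0[z_i1\{V_i\in I\}\mid\text{data of subject }i].$$
It has mean zero under $\mathrm E_0$, and subject $i$ has likelihood ratio $1+\omega^\top\bar z_i$. Put $\Sigma_i=\mathrm E_0[\bar z_i\bar z_i^\top]$ and $\Sigma=\sum_i\Sigma_i$. With $\omega^*$ an independent copy of $\omega$, the chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathrm E\prod_i(1+\omega^\top\Sigma_i\omega^*)\le\mathrm E\exp(\omega^\top\Sigma\omega^*)\le\det(\mathrm{Id}-\Sigma^2)^{-1/2},$$
provided $\|\Sigma\|<1$. The last step replaces both sign vectors by standard normal vectors, using $\cosh y\le e^{y^2/2}$.

Now let $F_i$ be the integral of $z_i$ in the first coordinate, so that $|F_i|\le Ch^{1+\alpha}$. View any vector $\lambda$ indexed by cells as a step function. Integration by parts gives
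$$\lambda^\top\bar z_i=-\mathrm E_0\Big[\lambda(V_i)F_i\,\frac{T_i^+-T_ix_i}{x_i(1-x_i)}\ \Big|\ \text{data of subject }i\Big].$$
By Jensen's inequality, $\lambda^\top\Sigma_i\lambda\le CT_ih^{2+2\alpha+d}\sum_I\lambda_I^2$. The matrix $\Sigma$ has at most $h^{-d}$ rows, so
$$\operatorname{tr}\Sigma^2\le Cn^2h^{2s+4+d}.$$
Taking $h$ to be a small multiple of $n^{-1/(s+2+d/2)}$ makes $\chi^2$ small, which proves part 1.

**(2)** The term $n^{-1/2}$ follows from constant outcome regressions, as before.

For the other term, fix an integer $\kappa\ge1$. Let $g_0$ be the sum of $2^\kappa$ disjoint, equally spaced translates of a bump along the first coordinate. Give them the signs of the coefficients of $\prod_{j=0}^{\kappa-1}(1-y^{2^j})$, which is Prouhet's construction. Both $g_0$ and $g_0^3$ are then $\kappa$-fold differences. They therefore annihilate polynomials of degree below $\kappa$ in that coordinate. Set every cell sign to $+1$.

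Let $\ell(x)$ be the vector of probabilities of the $2^K$ response patterns from the first pool. For complex $x$ within $1/(8\sqrt K)$ of $[1/4,3/4]$,
$$\|\ell(x)\|_1=(|x|+|1-x|)^K\le C .$$
Cauchy's estimate gives $\|\ell^{(\kappa)}(x)\|_1\le C_\kappa K^{\kappa/2}$ on $[1/4,3/4]$.

On each cell, subtract from $\ell$ its Taylor polynomial of degree $\kappa-1$, which $z$ annihilates. The total variation distance for one subject is then at most $C_\kappa(h\sqrt K)^\kappa$. For $n$ subjects it is at most $n$ times this. Take $h$ to be a small multiple of $K^{-1/2}n^{-1/\kappa}$, with $\kappa\ge s/\epsilon$. The error is then at least $c_\epsilon K^{-s/2}n^{-\epsilon}$. ∎
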